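\documentclass[11pt, letterpaper]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\textsc{Independent Decisions\\ and Regular Invariant Information Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rational inattention when the decision of interest is one of many unrelated decisions. We consider invariant information costs that satisfy a regularity condition on symmetric experiments. This class contains all invariant posterior separable costs, $\alpha$-mutual information, Csisz\'ar information, and channel capacity. In a large bundle of independent problems with bounded size and payoffs, any such cost generates, in all but a small fraction of the problems, approximately the behavior of a Shannon model whose price of attention is random and partly observed. Within the class, independent decisions can be analyzed in isolation if and only if the cost has the value function of such a model, and the representation is unique. For these costs, in symmetric tracking problems with accuracy strictly between one half and one, the attention elasticity never exceeds that of the Shannon model fitted to the same accuracy. Equality at a single level of incentives forces the Shannon value in every decision problem.
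\end{abstract}

\setlength{\parindent}{0pt}
\setlength\parskip{9pt}

\section{Introduction}

Models of rational inattention \citep{sims} are usually applied to one decision at a time. The people they describe make many other decisions, most of which the analyst never sees. When the cost of information is Shannon mutual information, decisions about independent states do not interact, and the unseen ones can be left out of the model.

The Shannon model also fixes how attention responds to incentives, and experimental subjects respond less than it predicts \citep{dn}. \citet{csaba} measures this response by the \textit{attention elasticity} and shows that $\alpha$-mutual information \citep{sibson, verdu} lets it vary. This cost is not posterior separable, but it keeps the invariance property that singles out mutual information among uniformly posterior separable costs \citep{cdl}. \citet{bdp} and \citet{ui} obtain a still wider range of responses from the invariant costs of \citet{csiszar}. For a decision taken alone, invariance thus leaves elasticities largely free.

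In this paper we determine how much of that freedom remains when the decision maker has other decisions to make. We work with invariant costs that are \textit{regular}: rearranging the posteriors of a symmetric experiment does not make it cheaper. All of the invariant costs just mentioned are regular, as is every invariant posterior separable cost. We assume neither convexity nor smoothness.

The answer is given by one family, which we call the \textit{random-price Shannon model}. The decision maker pays for mutual information at a random price. She sees a signal about the price, fixes her unconditional choice probabilities, and correlates her action with the state as far as the realized price warrants.

Our first result is that this family describes behavior in large bundles. Take many independent problems, possibly all different, with bounded size and payoffs. Under any regular invariant cost, a single random-price model approximates optimal behavior in all but a small fraction of them. The number of problems needed does not depend on the cost. For $\alpha$-mutual information we identify the limit. It is the Shannon model for every $\alpha>1$ and full information for every $\alpha<1$.

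Our second result is exact. A regular invariant cost allows independent decisions to be analyzed in isolation if and only if it has the value function of a random-price model. The distribution of the decision maker's beliefs about the price is unique.

These results restrict elasticities. For the costs in the second result, the psychometric curves in binary problems are exactly the mixtures of logistic curves. Wherever accuracy is strictly between one half and one, attention is then at most as elastic as in the Shannon model fitted to that accuracy. This is the direction of the deviation reported by \citet{dn}. If the two elasticities agree at one such point, the cost has the Shannon value in every problem.

The closest work on information costs is \citet{deo}, who derives entropic costs from symmetry, separability across independent problems, and further axioms that impose posterior separability \citep[see][]{dom}. We dispense with posterior separability and find an infinite-dimensional family. \citet{sstw} show that independence of irrelevant decisions, a term we borrow, together with monotonicity and continuity characterizes random coefficients logit. \citet{mpst} show that monotone additive statistics are mixtures of exponential certainty equivalents. In tracking problems our representation reduces to mixtures of these two kinds. Neither paper has information acquisition, so the choice of unconditional probabilities and the beliefs about the price have no counterpart there. The two layers of our representation resemble the subjective states of \citet{dlr}.

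Our result on large bundles assumes no independence axiom. \citet{sims} motivates mutual information by coding theorems, and our proof uses ideas from rate-distortion theory \citep{shannon} and the information-spectrum method \citep{han}. Here no communication channel is given, and nothing is assumed about how the cost of several experiments relates to their separate costs.

Section \ref{sec:setup} sets up bundles of decisions. Section \ref{sec:regular} defines the class of costs, and Section \ref{sec:model} the random-price model. Section \ref{sec:large} treats large bundles. Section \ref{sec:exact} gives the exact characterization. Section \ref{sec:elast} derives the restrictions on elasticities, and Section \ref{sec:conclusion} concludes.

\section{Independent Decisions and the Shannon Model}
\label{sec:setup}

A decision problem $D=(\mu,u)$ has a finite state space $\Omega$, a full-support prior $\mu$, a finite action set $\mathcal A$, and payoffs $u\colon\mathcal A\times\Omega\to\mathbb R$. An experiment is a kernel $P\colon\Omega\to\Delta(\mathcal S)$ with a finite signal set. We identify the pair $(P,\mu)$ with the joint distribution $J=\mu P$ and write $I(J)$ for its mutual information.

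A cost function assigns a value $K(J)\in[0,\infty]$ to every such $J$, on all finite state and signal sets. Throughout, costs vanish on uninformative experiments, do not rise when the signal is garbled, and are lower semicontinuous in $P$. Signals can then be identified with actions, and the decision maker (DM) solves
\begin{equation}
V_K(D):=\max_{J}\ \ip{J}{u}-K(J),\qquad \ip{J}{u}:=\sum_{\omega,a}J(\omega,a)u(a,\omega).
\end{equation}
The maximum is over \textit{strategies}, the distributions on $\Omega\times\mathcal A$ with state marginal $\mu$. The value is convex in $u$, and every optimal strategy is a subgradient.

In the \textit{bundle} $D_1\oplus\dots\oplus D_n$ the states $\omega_i\sim\mu_i$ are independent, the DM takes one action in each problem, and she receives $\sum_i u_i(a_i,\omega_i)$. She may run any experiment on the whole vector of states. A strategy $J$ for the bundle induces a strategy $J_i$ for each problem, the distribution of $(\omega_i,a_i)$. An analyst who studies problem $i$ observes $J_i$.

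\begin{definition}[Independence of irrelevant decisions]
A cost satisfies independence of irrelevant decisions if, for all $D_1$ and $D_2$, some optimal strategy for $D_1\oplus D_2$ induces strategies that are optimal for $D_1$ and for $D_2$ taken alone.
\end{definition}

The definition allows mistakes to be correlated across problems. The Shannon cost $\kappa I$ satisfies it because, with independent states,
\begin{equation}
I(J)\ \ge\ \sum_i I(J_i),\qquad\text{with equality if } J=J_1\otimes\dots\otimes J_n.
\label{eq:super}
\end{equation}

\section{Invariance and Regularity}
\label{sec:regular}

\begin{definition}[Invariance]
A cost is invariant if $K(J')\le K(J)$ whenever $J'$ is obtained from $J$ by passing the state through a Markov kernel. States of probability zero are deleted.
\end{definition}

Every kernel amounts to splitting states and then merging them. Invariance therefore says that splitting a state into pieces with the same likelihoods leaves the cost unchanged, and that merging states does not raise it. This is the notion of \citet{cdl} and \citet{csaba}, stated for costs defined on all finite state spaces.

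Our second condition concerns uniform priors only. An experiment $Q$ is a \textit{rearrangement} of an experiment $P$ if they have the same states and signals and each vector $Q(s\mid\cdot)$ is a permutation of $P(s\mid\cdot)$. The permutation may depend on $s$. Each signal thus keeps its probability, and its posterior is relabeled. We call $Q$ \textit{symmetric} if a finite group acts on the signals, and transitively on the states, with $Q(gs\mid g\omega)=Q(s\mid\omega)$.

\begin{definition}[Regularity]
A cost is regular if $K(\mu Q)\le K(\mu P)$ whenever $\mu$ is uniform and $Q$ is a symmetric rearrangement of $P$.
\end{definition}

Recall that $\alpha$-mutual information, for $\alpha\in(0,1)\cup(1,\infty)$, is
\begin{equation}
I_\alpha(J)=\min_{q\in\Delta(\mathcal S)}D_\alpha(J\Vert\mu\otimes q)=\frac{\alpha}{\alpha-1}\log\sum_s\Big(\sum_\omega\mu(\omega)P(s\mid\omega)^\alpha\Big)^{1/\alpha},
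\label{eq:sibson}
\end{equation}
where $D_\alpha$ is the R\'enyi divergence. Csisz\'ar information replaces $D_\alpha$ by an $f$-divergence. Channel capacity is the largest mutual information of $P$ over all priors.

\begin{proposition}
\label{prop:examples}
Every invariant posterior separable cost is regular. The $\alpha$-mutual information, Csisz\'ar information, and channel capacity are invariant and regular.
\end{proposition}

Proof. Let $\mu$ be uniform, and let $K(\mu P)=\sum_s p(s)\phi(\gamma^s)$, where $p(s)$ is the probability of $s$ and $\gamma^s$ its posterior. By invariance, one permutation of the states applied to all posteriors leaves the cost unchanged. We may therefore replace $\phi$ by its average over all permutations. Rearrangements then have equal cost.

The other three costs are invariant by data processing. For uniform $\mu$ and fixed $q$, a rearrangement does not change the divergence between $\mu P$ and $\mu\otimes q$, which covers the first two. The capacity of a symmetric $Q$ is attained at the uniform prior, since mutual information is concave in the prior. It equals $I(\mu Q)=I(\mu P)$, which is at most the capacity of $P$. \qed

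Invariance and regularity are also preserved by sums, maxima, and increasing transformations, so they cover hard constraints on any of these quantities.

\section{The Random-Price Shannon Model}
\label{sec:model}

Let $\mathcal J(\mu,q)$ be the set of strategies whose unconditional choice probabilities are $q\in\Delta(\mathcal A)$. The Shannon value at price $\kappa$ with $q$ held fixed is
\begin{equation}
W_D(q,\kappa):=\max_{J\in\mathcal J(\mu,q)}\ip{J}{u}-\kappa I(J),\qquad W_D(q,\infty):=\ip{\mu\otimes q}{u}.
\end{equation}
The space of prices $[0,\infty]$ is compact. We give spaces of probability measures the weak topology.

\begin{definition}[Random-price Shannon model]
For a belief $\nu\in\Delta([0,\infty])$ about the price, and a distribution of beliefs $\Pi\in\Delta(\Delta([0,\infty]))$, let
\begin{equation}
V_\nu(D):=\max_{q\in\Delta(\mathcal A)}\int W_D(q,\kappa)\,d\nu(\kappa),\qquad V_\Pi(D):=\int V_\nu(D)\,d\Pi(\nu).
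\end{equation}
The distribution of the price itself is $\bar\nu:=\int\nu\,d\Pi(\nu)$.
\end{definition}

The DM's alertness fluctuates independently of the state, and she is only partly aware of it. Her belief $\nu$ determines how often she takes each action. The realized price determines how well the action tracks the state. If every $\nu$ is a point mass, she learns the price and then solves an ordinary Shannon problem. If $\Pi$ is a point mass, she learns nothing about the price. If $\bar\nu$ is a point mass, we have the Shannon model.

As in \citet{ddmo}, the corresponding cost is the conjugate of the value:
\begin{equation}
K_\Pi(J):=\sup_{u\colon\mathcal S\times\Omega\to\mathbb R}\ \ip{J}{u}-V_\Pi(\mu,u).
\label{eq:KPi}
\end{equation}

\begin{proposition}
\label{prop:model}
For every $\Pi$, the function $K_\Pi$ is a regular invariant cost with value function $V_\Pi$. Its optimal strategies are the subgradients of $V_\Pi(\mu,\cdot)$. Moreover, $V_\Pi(D_1\oplus D_2)=V_\Pi(D_1)+V_\Pi(D_2)$ for all $D_1,D_2$.
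\end{proposition}

Proof. Appendix \ref{app:model}.

In the \textit{symmetric tracking problem} with $N\ge2$ states and stakes $\theta>0$, the prior is uniform and the DM guesses the state. She receives $\theta$ if she is right and zero otherwise. Her \textit{accuracy} is the probability of being right. Appendix \ref{app:model} shows that in the random-price model it equals
\begin{equation}
v_\Pi(\theta)=\int\frac{e^{\theta/\kappa}}{e^{\theta/\kappa}+N-1}\,d\bar\nu(\kappa).
\label{eq:curve}
\end{equation}
The integrand is read as $1$ at $\kappa=0$ and as $1/N$ at $\kappa=\infty$.

\section{Attention in Large Bundles}
\label{sec:large}

Our first main result says that random-price behavior emerges from every regular invariant cost.

\begin{theorem}
\label{thm:large}
For every integer $m$ and every $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. Let $K$ be a regular invariant cost. Let $D_1,\dots,D_n$, with $n\ge n_0$, each have at most $m$ states, at most $m$ actions, and payoffs in $[0,1]$. Let $J$ be optimal for their bundle. Then there is a $\Pi$ such that, for all but at most $\varepsilon n$ indices $i$:
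\begin{enumerate}
\item[(i)] there are payoffs $u_i'$ and a strategy $J_i'$, optimal for $(\mu_i,u_i')$ under $K_\Pi$, with
\[\Vert u_i'-u_i\Vert_\infty\le\varepsilon\qquad\text{and}\qquad\Vert J_i'-J_i\Vert_1\le\varepsilon;\]
\item[(ii)] if $D_i$ is a binary tracking problem with stakes $\theta_i\ge\varepsilon$, the accuracy of $J_i$ is within $\varepsilon$ of $v_\Pi(\theta_i)$.
\end{enumerate}
\end{theorem}

Proof. Appendix \ref{app:large}.

The distribution $\Pi$ may depend on the cost, the bundle, and $J$, but it is common to all the problems. The threshold $n_0$ depends only on $m$ and $\varepsilon$. In particular, the cost may be rescaled in any way as the bundle grows.

The idea of the proof is as follows. Any posterior is a mixture of \textit{layers}, each of which is the prior conditioned on an event. A layer whose event has probability $e^{-r}$ carries $r$ nats. Invariance and regularity let the DM move these events, keeping their sizes, at no extra cost. In a large bundle the best event of a given size earns approximately what a Shannon DM earns with a budget of $r$ nats. Each layer thus has a shadow price $\kappa$, and this price is the same in all problems. The DM knows her posterior but does not know which layer she is in. Her posterior therefore gives a belief $\nu$ about the price, and the distribution of posteriors gives $\Pi$.

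\subsection{$\alpha$-Mutual Information}

For the costs studied by \citet{csaba} we can name the limit and bound the rate of convergence.

\begin{proposition}
\label{prop:alpha}
Let $K=\kappa I_\alpha$ with $0<\kappa<\infty$. Let $J$ be optimal for a bundle of $n$ problems, each with at most $m$ states and payoffs in $[0,1]$. If $\alpha>1$, then
\begin{equation}
0\le\frac1n\sum_i\Big[V_{\kappa I}(D_i)-\big(\ip{J_i}{u_i}-\kappa I(J_i)\big)\Big]\le\frac{m+1+2\kappa}{n^{1/3}}.
\end{equation}
If $\alpha<1$, then
\begin{equation}
0\le\frac1n\sum_i\Big[\E\max_a u_i(a,\omega_i)-\ip{J_i}{u_i}\Big]\le\frac1n\Big(1+\frac{\kappa\alpha}{1-\alpha}\log n\Big).
\end{equation}
\end{proposition}

Proof. Appendix \ref{app:alpha}.

For $\alpha>1$ the induced strategies are, on average, nearly optimal in the Shannon model with the same $\kappa$. For $\alpha<1$ they nearly attain the full-information payoff. The control that $\alpha$ exerts over elasticities in a single problem is lost in large bundles.

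\section{Independence of Irrelevant Decisions}
\label{sec:exact}

If bundling does not affect behavior, then what holds approximately in large bundles must hold exactly in each problem. This leads to our second main result.

\begin{theorem}
\label{thm:exact}
For a regular invariant cost $K$ the following are equivalent.
\begin{enumerate}
\item[(a)] $K$ satisfies independence of irrelevant decisions.
\item[(b)] $V_K(D_1\oplus D_2)=V_K(D_1)+V_K(D_2)$ for all $D_1,D_2$.
\item[(c)] There is a $\Pi\in\Delta(\Delta([0,\infty]))$ such that $V_K(D)=V_\Pi(D)$ for every decision problem $D$.
\end{enumerate}
The distribution $\Pi$ is unique, and every $\Pi$ arises from some regular invariant cost.
\end{theorem}

Proof. Appendix \ref{app:exact}.

Under (c), the costs $K$ and $K_\Pi$ have the same unique optimal strategy wherever the value is differentiable, and hence for almost all payoffs. If $K$ is convex in the experiment, conjugate duality gives $K=K_\Pi$. Uniqueness shows that both layers of the representation are needed. Two DMs with the same distribution of prices, but different distributions of beliefs about it, have different values in some problem.

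\subsection{Example}

Regularity cannot be dropped from Theorem \ref{thm:exact}. Let $\rho(J)$ be the maximal correlation between a function of the state and a function of the signal. Set $K(J)=I(J)$ if $\rho(J)\le1/2$, and $K(J)=\infty$ otherwise. Kernels on either side do not raise $\rho$, so $K$ is an invariant cost. Since $\rho(J_1\otimes J_2)=\max\{\rho(J_1),\rho(J_2)\}$ \citep{wits}, inequality \eqref{eq:super} gives (a) and (b).

In the binary tracking problem, accuracy $v\ge1/2$ requires $\rho\ge2v-1$ and $I\ge\log2+v\log v+(1-v)\log(1-v)$. The symmetric strategy attains both bounds. Optimal accuracy is therefore $\min\{e^\theta/(1+e^\theta),\,3/4\}$. This curve has a kink, while every curve of the form \eqref{eq:curve} is differentiable on $(0,\infty)$. So (c) fails.

\section{Attention Elasticities}
\label{sec:elast}

Let $v(\theta)$ be the accuracy in the symmetric tracking problem. It is the incentive-based psychometric curve of \citet{ccln}. Under a symmetric strategy, the posterior odds and the attention elasticity of \citet{csaba} are
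\begin{equation}
\Gamma(\theta):=\frac{(N-1)v(\theta)}{1-v(\theta)},\qquad \mathcal E(\theta):=\frac{d\log\Gamma(\theta)}{d\theta}.
\end{equation}
We measure stakes in units of utility, so the Shannon model has $\log\Gamma=\theta/\kappa$ and $\mathcal E=1/\kappa$. The Shannon price that fits the accuracy observed at $\theta$ is $\hat\kappa(\theta):=\theta/\log\Gamma(\theta)$.

\begin{proposition}
\label{prop:elast}
Let $K$ be a regular invariant cost that satisfies independence of irrelevant decisions, with representation $\Pi$.
\begin{enumerate}
\item[(i)] Every optimal strategy in a tracking problem has accuracy \eqref{eq:curve}. The binary curve determines $\bar\nu$, and hence the curve for every $N$.
\item[(ii)] For every $N$ and $\theta$ with $1/2<v(\theta)<1$,
\begin{equation}
\hat\kappa(\theta)\,\mathcal E(\theta)\le1.
\end{equation}
If equality holds at one such pair $(N,\theta)$, then $V_K$ is the Shannon value with price $\hat\kappa(\theta)$ in every decision problem.
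\item[(iii)] In a bundle of two binary tracking problems with the same stakes $\theta$, both guesses are right with probability at least $v(\theta)^2$. Equality holds if and only if $\bar\nu$ is a point mass.
\end{enumerate}
\end{proposition}

Proof. Appendix \ref{app:elast}.

Part (ii) says that $\log\Gamma(\theta)/\theta$ is nonincreasing over the stated range. Doubling the stakes at most doubles the log odds. If it does double them, the DM has the Shannon value in all problems, including asymmetric ones. Part (iii) gives a further test. A DM in this class whose attention is strictly less elastic than the Shannon benchmark must make positively correlated mistakes in unrelated tasks.

\section{Conclusion}
\label{sec:conclusion}

Invariant costs generate a wide range of attention elasticities in a decision taken alone. Under regularity, only random-price Shannon behavior persists once unrelated decisions are added. It arises approximately in most problems of a large bundle, and exactly when independent decisions can be studied in isolation. Our approximation leaves out a small fraction of the problems in a bundle, and our example shows that invariant costs without regularity allow further behavior. We have not classified those costs.

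\appendix

\section{Proof of Proposition \ref{prop:model}}
\label{app:model}

We write $d$ for total variation distance and $\KL$ for the Kullback-Leibler divergence.

\begin{lemma}
\label{lem:move}
Let $J$ have marginals $(\mu,q)$, and let $\mu'\in\Delta(\Omega)$. Some kernel on states carries $J$ to a $J'$ with marginals $(\mu',q)$, $d(J,J')\le d(\mu,\mu')$, and $I(J')\le I(J)$. The same holds with states and actions exchanged. Consequently, for payoffs in $[-1,2]$,
\begin{equation}
|V_\Pi(\mu,u)-V_\Pi(\mu',u')|\le3\,d(\mu,\mu')+\Vert u-u'\Vert_\infty,
\label{eq:lip}
\end{equation}
and for every $D$ the maps $\nu\mapsto V_\nu(D)$ and $\Pi\mapsto V_\Pi(D)$ are continuous.
\end{lemma}

Proof. Use the kernel of a coupling of $\mu$ and $\mu'$ under which the two states differ with probability $d(\mu,\mu')$. Data processing gives $I(J')\le I(J)$. This proves \eqref{eq:lip} for each $W(q,\kappa)$, and hence for $V_\Pi$.

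Let $R$ be the length of the range of $u$. Moving the action marginal shows that $W_D$ is $R$-Lipschitz in $q$, uniformly in $\kappa$. It is $\log|\Omega|$-Lipschitz in $\kappa\in[0,\infty)$. By Pinsker's inequality,
\[0\le W_D(q,\kappa)-W_D(q,\infty)\le\sup_{z\ge0}\big(R\sqrt{z/2}-\kappa z\big)=R^2/(8\kappa).\]
So $W_D$ is continuous on the compact set $\Delta(\mathcal A)\times[0,\infty]$, which gives the last claim. \qed

For $x\colon\Omega\to\mathbb R$ let $\Lambda_\kappa(x):=\kappa\log\E_\mu e^{x/\kappa}$, with $\Lambda_0(x):=\max x$ and $\Lambda_\infty(x):=\E_\mu x$. Call a problem \textit{symmetric} if its prior is uniform and a finite group acts on the actions, and transitively on the states, with $u(ga,g\omega)=u(a,\omega)$.

\begin{lemma}
\label{lem:sym}
For every $D$ and $\nu$, we have $V_\nu(D)\le\max_a\int\Lambda_\kappa(u(a,\cdot))\,d\nu(\kappa)$. Equality holds if $D$ is symmetric.
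\end{lemma}

Proof. For finite $\kappa$, the Gibbs variational formula states that $\Lambda_\kappa(x)=\max_\gamma\{\E_\gamma x-\kappa\KL(\gamma\Vert\mu)\}$. A strategy in $\mathcal J(\mu,q)$ with posteriors $\gamma^a$ has $I=\sum_aq(a)\KL(\gamma^a\Vert\mu)$. Hence $W_D(q,\kappa)\le\sum_aq(a)\Lambda_\kappa(u(a,\cdot))$. This also holds at $\kappa=\infty$, and the inequality follows.

If $D$ is symmetric, let $q$ be uniform on the orbit of a maximizing action. Take $\gamma^a\propto e^{u(a,\cdot)/\kappa}$, or its limit when $\kappa\in\{0,\infty\}$. The distribution $\sum_aq(a)\gamma^a$ is preserved by a transitive group, so it is uniform. These posteriors therefore define a member of $\mathcal J(\mu,q)$ that attains the bound, for each $\kappa$. \qed

We now prove the proposition.

\textbf{Cost and invariance.} By \eqref{eq:KPi}, $K_\Pi$ is lower semicontinuous, and taking $u=0$ shows that it is nonnegative. It vanishes at $\mu\otimes q$ because $V_\Pi(\mu,u)\ge\ip{\mu\otimes q}{u}$.

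Let a kernel on states or on signals carry $J$ to $J'$, with prior $\mu'$. Given payoffs $u'$, let $u$ be their expectation under the kernel, so that $\ip Ju=\ip{J'}{u'}$. The kernel maps each set $\mathcal J(\mu,q)$ into a single set $\mathcal J(\mu',q')$. It preserves expected payoffs and product form, and it does not raise $I$. Thus $V_\Pi(\mu,u)\le V_\Pi(\mu',u')$, and so $K_\Pi(J')\le K_\Pi(J)$.

\textbf{Value.} The function $V_\Pi(\mu,\cdot)$ is finite, convex, and nondecreasing. Adding $\lambda(\omega)$ to all payoffs adds $\E_\mu\lambda$ to it. Its subgradients are therefore nonnegative with state marginal $\mu$, which means they are strategies. By \eqref{eq:KPi}, $\ip Ju-K_\Pi(J)\le V_\Pi(\mu,u)$, with equality exactly when $J$ is a subgradient at $u$.

\textbf{Regularity.} Let $Q$ be a symmetric rearrangement of $P$. The map $u\mapsto\ip{\mu Q}{u}-V_\Pi(\mu,u)$ is concave and is preserved by the group of $Q$. By averaging, the supremum defining $K_\Pi(\mu Q)$ can be restricted to payoffs preserved by that group. Given such a $u$, define $u'$ by applying to each $u(s,\cdot)$ the permutation that takes $Q(s\mid\cdot)$ to $P(s\mid\cdot)$. Then $\ip{\mu P}{u'}=\ip{\mu Q}{u}$, and Lemma \ref{lem:sym} gives $V_\Pi(\mu,u')\le V_\Pi(\mu,u)$. Hence $K_\Pi(\mu Q)\le K_\Pi(\mu P)$.

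\textbf{Additivity.} If $q$ has marginals $q_1$ and $q_2$, then \eqref{eq:super} gives $W_{D_1\oplus D_2}(q,\kappa)\le W_{D_1}(q_1,\kappa)+W_{D_2}(q_2,\kappa)$. Equality holds for all $\kappa$ when $q=q_1\otimes q_2$. So each $V_\nu$ is additive, and so is $V_\Pi$. \qed

By Lemma \ref{lem:sym}, the tracking problem has value $\int\kappa\log\frac{e^{\theta/\kappa}+N-1}{N}\,d\bar\nu(\kappa)$. The accuracy of any optimal strategy is a subgradient of this function of $\theta$. Differentiating gives \eqref{eq:curve}.

\section{Proof of Theorem \ref{thm:large}}
\label{app:large}

We use two elementary estimates. First, the empirical distribution $\hat\mu$ of $j$ independent draws from a distribution $\mu$ on at most $m$ points satisfies
\begin{equation}
\E\,d(\hat\mu,\mu)\le\tfrac12\sum_\omega\sqrt{\mu(\omega)/j}\le\tfrac12\sqrt{m/j}.
\label{eq:emp}
\end{equation}
Second, for $J\in\mathcal J(\mu,q)$ with at most $m$ states, let $\iota:=\log\frac{J(\omega,a)}{\mu(\omega)q(a)}$. Then
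\begin{equation}
\E_J\,\iota=I(J),\qquad\E_J\,\iota^2\le m+1.
\label{eq:var}
\end{equation}
To see the bound, note that $z\log^2z\le1$ on $(0,1]$. Since $\iota\le-\log\mu(\omega)$, the set $\{\iota\ge0\}$ contributes at most $\sum_\omega\mu(\omega)\log^2\mu(\omega)\le m$. The set $\{\iota<0\}$ contributes the sum of $\mu(\omega)q(a)e^\iota\iota^2$ over that set, which is at most one.

The main step shows that the induced strategies are, on average, approximate subgradients of one function $V_\Pi$.

\begin{lemma}
\label{lem:key}
For every $m$ and $\eta>0$ there is an $n_0$ with the following property. For $n\ge n_0$ and any $K$, $D_1,\dots,D_n$, and $J$ as in Theorem \ref{thm:large}, there is a $\Pi$ such that
\begin{equation}
\sum_i\big[\ip{J_i}{u_i'}-V_\Pi(\mu_i,u_i')\big]\le\sum_i\big[\ip{J_i}{u_i}-V_\Pi(\mu_i,u_i)\big]+\eta n
\label{eq:key}
\end{equation}
for all payoff functions $u_1',\dots,u_n'$ with values in $[-1,2]$.
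\end{lemma}

Proof. Fix $\delta\in(0,1)$ with $1/\delta$ an integer. We write $O(\delta n)$ for a term bounded by an absolute constant times $\delta n$. We write $o(n)$ for a term bounded by a function of $(m,\delta,n)$ alone whose ratio to $n$ tends to zero. It suffices to prove \eqref{eq:key} with error $O(\delta n)+o(n)$.

\textbf{Step 0. Rounding.} For each number of states up to $m$, fix a finite set of rational full-support priors that is $\delta$-dense in total variation. A \textit{grid problem} has one of these priors, at most $m$ actions, and payoffs in $\delta\mathbb Z\cap[-1,2]$. Let $k=k(m,\delta)$ be the number of grid problems.

Round each $\mu_i$, $u_i$, and $u_i'$ to the grid, keeping $u_i$ in $[0,1]$. Apply the kernel of Lemma \ref{lem:move} to each coordinate of the state separately. By invariance, this carries strategies for the original bundle to strategies for the rounded bundle without raising their cost. Expected payoffs change by at most $2\delta n$. The same is true in the reverse direction, so the image of $J$ is within $4\delta n$ of optimal in the rounded bundle. By Lemma \ref{lem:move}, both sums in \eqref{eq:key} change by $O(\delta n)$, uniformly in $\Pi$.

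We may thus assume that all the problems $(\mu_i,u_i)$ and $(\mu_i,u_i')$ are grid problems, and that $J=\mu P$ is within $4\delta n$ of optimal. Here $\mu=\bigotimes_i\mu_i$. In particular, $K(J)$ is finite.

\textbf{Step 1. Layers and prices.} Let $s=(s_1,\dots,s_n)$ range over the action profiles with probability $p(s)>0$ under $J$, and let $\gamma^s$ be the posterior. List the distinct positive values of $\gamma^s/\mu$ as $z_1>z_2>\cdots$, and append a final value of zero. Set
\[E_t:=\{\gamma^s/\mu\ge z_t\},\qquad w_t:=(z_t-z_{t+1})\mu(E_t),\qquad r_t:=-\log\mu(E_t).\]
These objects depend on $s$, which we suppress. The weights $w_t$ are positive and sum to one, and
\begin{equation}
\gamma^s=\sum_tw_t\,\mu(\cdot\mid E_t).
\label{eq:layers}
\end{equation}
For each $s$, consider the following program in the variables $q_i\in\Delta(\mathcal A_i)$ and $J_{it}\in\mathcal J(\mu_i,q_i)$:
\begin{equation}
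\Phi_s:=\max\Big\{\sum_tw_t\sum_i\ip{J_{it}}{u_i}\ :\ \sum_iI(J_{it})\le r_t+1\ \text{ for all }t\Big\}.
\label{eq:program}
\end{equation}
The variables range over a compact convex set. The objective is linear and the constraints are convex. Uninformative strategies satisfy the constraints strictly. By Lagrange duality there are multipliers $w_t\kappa_t$, with $0\le\kappa_t<\infty$, such that
\[\Phi_s=\sum_iV_{\nu_s}(\mu_i,u_i)+c_s,\qquad c_s:=\sum_tw_t\kappa_t(r_t+1),\]
where $\nu_s$ puts mass $w_t$ on $\kappa_t$. Let $\Pi$ put mass $p(s)$ on $\nu_s$, and let $c:=\sum_sp(s)c_s$. Then
\begin{equation}
\sum_sp(s)\Phi_s=\sum_iV_\Pi(\mu_i,u_i)+c.
\label{eq:dual}
\end{equation}

\textbf{Step 2. An upper bound for all payoffs.} We show that
\begin{equation}
\sum_i\big[\ip{J_i}{u_i'}-V_\Pi(\mu_i,u_i')\big]\le c+\tfrac32\sqrt{mkn}.
\label{eq:upper}
\end{equation}
Group the indices into at most $k$ classes $C$, on each of which $(\mu_i,u_i')$ is a fixed problem $D_C=(\mu_C,u_C')$. Fix $s$ and $t$, and let $\gamma_i$ be the $i$th marginal of $\mu(\cdot\mid E_t)$. Since $\mu$ is a product measure,
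\[\sum_i\KL(\gamma_i\Vert\mu_i)\le\KL\big(\mu(\cdot\mid E_t)\Vert\mu\big)=r_t.\]
Define $F_C(\omega,a):=|C|^{-1}\sum_{i\in C}\gamma_i(\omega)\mathbf 1\{s_i=a\}$, with marginals $(\tilde\mu_C,q_C)$. The action marginal $q_C$ depends on $s$ but not on $t$. By joint convexity of $\KL$,
\[\sum_C|C|\,I(F_C)\le\sum_C|C|\,\KL(F_C\Vert\mu_C\otimes q_C)\le\sum_i\KL(\gamma_i\Vert\mu_i)\le r_t.\]
Lemma \ref{lem:move} moves $F_C$ into $\mathcal J(\mu_C,q_C)$ without raising $I$, and changes its payoff by at most $3d(\tilde\mu_C,\mu_C)$. Hence
\[\sum_i\E_{\gamma_i}u_i'(s_i,\cdot)=\sum_C|C|\ip{F_C}{u_C'}\le\sum_C|C|\,W_{D_C}(q_C,\kappa_t)+\kappa_tr_t+3\sum_C|C|\,d(\tilde\mu_C,\mu_C).\]
Average this inequality with weights $p(s)w_t$. By \eqref{eq:layers}, the left side becomes $\sum_i\ip{J_i}{u_i'}$. Because $q_C$ does not depend on $t$, the first two terms on the right average to at most $\sum_iV_\Pi(\mu_i,u_i')+c$.

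For the last term, note that $\omega$ has law $\mu$ under the joint distribution $p(s)w_t\mu(\omega\mid E_t)$. Moreover, $\tilde\mu_C$ is the conditional expectation, given $(s,t)$, of the empirical distribution of $(\omega_i)_{i\in C}$. By Jensen's inequality and \eqref{eq:emp}, the last term averages to at most $\frac32\sum_C\sqrt{m|C|}\le\frac32\sqrt{mkn}$. This proves \eqref{eq:upper}.

\textbf{Step 3. A deviation that costs no more.} Now group the indices into at most $k$ classes according to $(\mu_i,u_i)$. Let $G$ be the group of permutations of the indices that preserve each class. It acts on state profiles and action profiles. It preserves $\mu$ and the total payoff $u(a,\omega):=\sum_iu_i(a_i,\omega_i)$.

By \eqref{eq:emp}, there is a state profile whose empirical distribution on each class $C$ is within $\frac12\sqrt{m/|C|}$ of that class's prior. Let $X$ be its $G$-orbit. Draw $\omega\sim\mu$, and choose $x$ uniformly among the points of $X$ nearest to $\omega$ in Hamming distance. The law of $x$ is preserved by $G$, so it is uniform on $X$. On a class $C$, the Hamming distance is $|C|$ times the total variation distance between the two empirical distributions. By \eqref{eq:emp} and the triangle inequality,
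\begin{equation}
\E\,\#\{i:x_i\ne\omega_i\}\le\sqrt{mkn}.
\label{eq:hamming}
\end{equation}
For an action profile $a$ and $r\ge0$, define
\[T(a,r):=\max\big\{\E_\gamma u(a,\cdot)\ :\ \gamma\in\Delta(X),\ \gamma(x)\le e^r/|X|\text{ for all }x\big\}.\]
For each $s$ choose a profile $a^s$ that maximizes $\sum_tw_tT(a,r_t)$, and call the maximum $\Psi_s$.

Since $\mu$ is rational, there is an integer $M$ for which the original states can be split into $M|X|$ equally likely states. Label these states, in any way, by the points of $Y:=X\times\mathbb Z_M$. By invariance, $P$ becomes an experiment on $Y$ with cost at most $K(J)$. Each $E_t$ becomes a set of $e^{-r_t}|Y|$ points. Define payoffs on $Y$ through the first coordinate. The group $H:=G\times\mathbb Z_M$ acts transitively on $Y$. It acts on action profiles through $G$, and it preserves these payoffs.

For each $s$, list $Y$ in decreasing order of $u(a^s,\cdot)$. Let $\ell_s$ be the permutation of the vector $P(s\mid\cdot)$ that is decreasing along this list. By \eqref{eq:layers}, the distribution proportional to $\ell_s$ is the mixture, with weights $w_t$, of the uniform distributions on the first $e^{-r_t}|Y|$ points of the list. Under the $t$th of these, $a^s$ has expected payoff $T(a^s,r_t)$. Under the mixture it therefore has expected payoff $\Psi_s$.

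Define an experiment with signals $(s,h)$, $h\in H$, by
\[Q(s,h\mid y):=\ell_s(h^{-1}y)/|H|.\]
By transitivity, the sum over $h$ is the mean of $\ell_s$, which is $p(s)$. So $Q$ is an experiment. It is symmetric under $h'(s,h):=(s,h'h)$. It is a rearrangement of the experiment that sends $y$ to $(s,h)$ with probability $P(s\mid y)/|H|$, which is a garbling of $P$. By regularity, $Q$ costs at most $K(J)$.

Playing $ha^s$ after the signal $(s,h)$ yields expected payoff $\sum_sp(s)\Psi_s$. Now project the state from $Y$ to $X$, and draw $\omega$ from its conditional law given $x$ in the coupling above. By invariance, this gives a strategy for the bundle that costs at most $K(J)$. By \eqref{eq:hamming}, it loses at most $\sqrt{mkn}$ in expected payoff. Since $J$ is within $4\delta n$ of optimal and $K(J)$ is finite,
\begin{equation}
\sum_i\ip{J_i}{u_i}\ge\sum_sp(s)\Psi_s-4\delta n-\sqrt{mkn}.
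\label{eq:deviation}
\end{equation}

\textbf{Step 4. The deviation nearly attains $\Phi_s$.} Fix $s$, let $(q_i,J_{it})$ solve \eqref{eq:program}, and put $q:=\bigotimes_iq_i$. Fix $t$ and define
\[\tilde J_i:=\begin{cases}\mu_i\otimes q_i&\text{if }r_t+1\le\delta^2n,\\ (1-\delta)J_{it}+\delta\,\mu_i\otimes q_i&\text{otherwise.}\end{cases}\]
In both cases $\tilde J_i\in\mathcal J(\mu_i,q_i)$ and $\sum_i\ip{\tilde J_i}{u_i}\ge\sum_i\ip{J_{it}}{u_i}-\delta n$. In the first case this follows from Pinsker's inequality, because $\sum_i\sqrt{I(J_{it})/2}\le\sqrt{n(r_t+1)/2}\le\delta n$.

Draw $(\omega_i,a_i)\sim\tilde J_i$ independently, so that $\omega\sim\mu$ and $a\sim q$. Draw $x$ from $\omega$ as in Step 3. Let $\iota:=\sum_i\log\frac{\tilde J_i(\omega_i,a_i)}{\mu_i(\omega_i)q_i(a_i)}$. In the first case $\iota=0\le r_t$. In the second, convexity of $I$ gives $\E\iota\le(1-\delta)(r_t+1)\le r_t+1-\delta^3n$. By \eqref{eq:var} and Chebyshev's inequality, in both cases
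\[\Pr(\iota>r_t)\le\frac{(m+1)n}{(\delta^3n-1)^2}\qquad\text{once }\delta^3n>1.\]
On the event $\{\iota\le r_t\}$, the probability of a pair $(\omega,a)$ is at most $e^{r_t}\mu(\omega)q(a)$. The kernel from $\omega$ to $x$ carries $\mu$ to the uniform distribution. Therefore $\Pr(x,\ \iota\le r_t\mid a)\le e^{r_t}/|X|$ for every $x\in X$ and every $a$ with $q(a)>0$. Since $e^{r_t}\ge1$, this subprobability on $X$ can be increased to a probability with the same bound. Payoffs lie in $[0,n]$, so
\begin{align*}
\E_{a\sim q}T(a,r_t)&\ge\E\big[u(a,x)\mathbf 1\{\iota\le r_t\}\big]\\
&\ge\sum_i\ip{\tilde J_i}{u_i}-\sqrt{mkn}-n\Pr(\iota>r_t)\ \ge\ \sum_i\ip{J_{it}}{u_i}-\delta n-o(n).
\end{align*}
The distribution $q$ is the same for all $t$. Averaging with weights $w_t$ gives $\Psi_s\ge\Phi_s-\delta n-o(n)$. With \eqref{eq:dual} and \eqref{eq:deviation}, we obtain
\[\sum_i\big[\ip{J_i}{u_i}-V_\Pi(\mu_i,u_i)\big]\ge c-5\delta n-o(n).\]
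Together with \eqref{eq:upper}, this proves the lemma. \qed

To prove the theorem, apply Lemma \ref{lem:key} with $\eta=\varepsilon^4/4$. Define
\[\Delta_i:=\max_{u'}\big[\ip{J_i}{u'}-V_\Pi(\mu_i,u')\big]-\big[\ip{J_i}{u_i}-V_\Pi(\mu_i,u_i)\big]\ge0,\]
where $u'$ takes values in $[-1,2]$. Then $\sum_i\Delta_i\le\eta n$, so $\Delta_i\le\varepsilon^3/4$ for all but at most $\varepsilon n$ indices. Fix an index with this bound.

For (i) we use the argument of \citet{br}. Minimize
\[V_\Pi(\mu_i,u')-\ip{J_i}{u'}+\varepsilon\Vert u'-u_i\Vert_\infty\qquad\text{over }\Vert u'-u_i\Vert_\infty\le1.\]
A minimizer $u_i'$ satisfies $\varepsilon\Vert u_i'-u_i\Vert_\infty\le\Delta_i$. It is thus interior and within $\varepsilon$ of $u_i$. The first-order condition gives a subgradient $J_i'$ of $V_\Pi(\mu_i,\cdot)$ at $u_i'$ with $\Vert J_i'-J_i\Vert_1\le\varepsilon$. By Proposition \ref{prop:model}, $J_i'$ is optimal under $K_\Pi$.

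For (ii), let $f(\theta)$ be the value under $\Pi$ of the binary tracking problem, so that $f'=v_\Pi$. Differentiating \eqref{eq:curve} and using $ze^{-z}\le1$ gives $0\le f''(\theta)\le1/\theta$. Let $v_i$ be the accuracy of $J_i$, and put $h:=\varepsilon^2/2$. On $[\theta_i-h,\theta_i+h]$ we have $f''\le2/\varepsilon$. Taking stakes $\theta_i\pm h$ in the definition of $\Delta_i$ gives
\[h\,|v_i-v_\Pi(\theta_i)|\le\Delta_i+h^2/\varepsilon\le h\varepsilon.\]
\qed

\section{Proof of Proposition \ref{prop:alpha}}
\label{app:alpha}

Both lower bounds are immediate. Let $\alpha>1$. Since $D_\alpha\ge\KL$, we have $I_\alpha\ge I$. By \eqref{eq:super}, the value of the bundle is then at most $\sum_i[\ip{J_i}{u_i}-\kappa I(J_i)]$.

To bound the value from below, let $J^*$ be the product of Shannon-optimal strategies for the $n$ problems, with action marginal $q$. Put $\iota:=\log\frac{J^*}{\mu\otimes q}$ and $r:=I(J^*)+n^{2/3}$. By \eqref{eq:var} and Chebyshev's inequality, $\Pr(\iota>r)\le(m+1)n^{-1/3}$. Modify $J^*$ by redrawing the action profile from $q$ whenever $\iota>r$. This loses at most $(m+1)n^{2/3}$ in expected payoff. The modified experiment satisfies $P(a\mid\omega)\le(e^r+1)q(a)$, so its $\alpha$-mutual information is at most $r+\log2$. The value of the bundle is therefore at least $\sum_iV_{\kappa I}(D_i)-(m+1+2\kappa)n^{2/3}$. This proves the first claim.

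Let $\alpha<1$. Consider the experiment that sends a null signal with probability $1/n$ and otherwise reveals all the states. It loses at most one unit of expected payoff relative to full information. The null signal alone contributes $1/n$ to the sum in \eqref{eq:sibson}, so $I_\alpha\le\frac{\alpha}{1-\alpha}\log n$. The expected payoff of $J$ is at least the net value of this experiment, which proves the second claim. \qed

\section{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

Write $\theta D$ for the problem $D$ with payoffs multiplied by $\theta$. Proposition \ref{prop:model} shows that (c) implies (b), and that every $\Pi$ arises.

\textbf{(a) implies (b).} The functions $\theta\mapsto V_K(\theta D_1\oplus\theta D_2)$ and $\theta\mapsto V_K(\theta D_1)+V_K(\theta D_2)$ are finite and convex on $\mathbb R$, and vanish at zero. By (a) they have a common subgradient at every $\theta$. Their derivatives therefore agree almost everywhere, so the functions are equal.

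\textbf{(b) implies (a).} If $J$ is optimal for a bundle, (b) implies that each $J_i$ is a subgradient of $V_K(\mu_i,\cdot)$ at $u_i$. Where that function is differentiable, $J_i$ is its gradient, and hence is the optimal strategy for $D_i$. For arbitrary $u_1,u_2$, approximate them by points of differentiability and take a limit point of optimal strategies for the corresponding bundles. By lower semicontinuity of $K$ and continuity of the values, the limit and both of its induced strategies are optimal.

\textbf{(b) implies (c).} The set of all $\Pi$ is compact, and each $V_\Pi(D)$ is continuous in $\Pi$ by Lemma \ref{lem:move}. By the finite intersection property, it suffices to match $V_K$ with arbitrary precision on any finite list of problems $D^1,\dots,D^b$. We may assume that their payoffs lie in $[0,1]$. Indeed, adding a constant to payoffs shifts both values equally, and dividing payoffs, costs, and prices by one constant rescales both values equally.

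Fix an integer $L$ and $\eta>0$. Form a bundle with $\ell$ copies of $(j/L)D$ for each $D$ in the list and each $j=0,\dots,L$. Thus $n=\ell b(L+1)$. For $\ell$ large, take an optimal $J$ and the $\Pi$ given by Lemma \ref{lem:key}.

Fix $D=(\mu,u)$ in the list. Let $z_j\in[0,1]$ be the average of $\ip{J_i}{u}$ over the $\ell$ copies of $(j/L)D$, and put $e:=\eta b(L+1)$. In \eqref{eq:key}, change the payoffs of these copies to $\theta u$ and leave all others unchanged. For $f(\theta)=V_\Pi(\theta D)$ this gives
\[(\theta-j/L)\,z_j\le f(\theta)-f(j/L)+e\qquad\text{for all }\theta\in[0,1].\]
The same inequality holds for $f(\theta)=V_K(\theta D)$, since under (b) each $J_i$ is a subgradient of $V_K$. For both functions, therefore,
\[\frac{z_j}{L}-e\le f\Big(\frac{j+1}{L}\Big)-f\Big(\frac jL\Big)\le\frac{z_{j+1}}{L}+e.\]
Both vanish at zero. Summing over $j=0,\dots,L-1$ places $V_K(D)$ and $V_\Pi(D)$ in a common interval of length at most $1/L+2Le$. Taking $L$ large and then $\eta$ small proves (c).

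For uniqueness we need the following lemma. Let $\sigma(z):=e^z/(1+e^z)$, with $\sigma(\infty):=1$.

\begin{lemma}
\label{lem:ident}
Let $\zeta$ be a finite signed measure on $[0,\infty]$ with total mass zero. If $\int\sigma(\theta/\kappa)\,d\zeta(\kappa)=0$ for all $\theta>0$, then $\zeta=0$.
\end{lemma}

Proof. Let $\zeta_0$ be the image under the logarithm of the restriction of $\zeta$ to $(0,\infty)$. Differentiating in $\log\theta$ shows that the convolution of $\zeta_0$ with $y\mapsto e^y\sigma'(e^y)$ vanishes. This function is positive and decays at least exponentially in both directions. Its Fourier transform is therefore analytic and not identically zero, and so has isolated zeros. The Fourier transform of $\zeta_0$ is continuous and vanishes off those zeros, so $\zeta_0=0$. What remains is $\zeta\{0\}+\frac12\zeta\{\infty\}=0$ and $\zeta\{0\}+\zeta\{\infty\}=0$. Hence $\zeta=0$. \qed

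\textbf{Uniqueness.} For $\theta>0$ let $f_\theta(\kappa):=\kappa\log\frac{1+e^{\theta/\kappa}}{2}$, extended continuously to $[0,\infty]$. Its derivative in $\theta$ is $\sigma(\theta/\kappa)$. By Lemma \ref{lem:ident}, no nonzero signed measure annihilates the constants and all the $f_\theta$. By the Hahn-Banach and Riesz theorems, these functions span a dense subspace of $C[0,\infty]$.

Let $f$ and $g$ be finite sums of functions $f_\theta$, with repetition allowed. Each corresponds to a bundle of binary tracking problems. Consider the problem in which the two bundles have independent states and the DM chooses which one to play, receiving a bonus $\beta\in\mathbb R$ for the second. This problem is symmetric under flips of the binary coordinates. By Lemma \ref{lem:sym}, its value is
\[\int\max\Big\{\int f\,d\nu,\ \int g\,d\nu+\beta\Big\}\,d\Pi(\nu).\]
Subtracting the value of the second bundle leaves $\int\max\{\int(f-g)\,d\nu,\ \beta\}\,d\Pi(\nu)$. As $\beta$ varies, this determines the law of $\int(f-g)\,d\nu$ under $\Pi$.

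Every rational linear combination of the $f_\theta$ is a multiple of some $f-g$. By density, $V_\Pi$ determines the law of $\int h\,d\nu$ for every $h\in C[0,\infty]$. By the Cram\'er-Wold theorem, it determines the joint law of any finite number of these integrals. They generate the Borel $\sigma$-algebra of $\Delta([0,\infty])$, so $V_\Pi$ determines $\Pi$. \qed

\section{Proof of Proposition \ref{prop:elast}}
\label{app:elast}

\textbf{Part (i).} The derivation of \eqref{eq:curve} in Appendix \ref{app:model} uses only the value function, so it applies to $K$. Lemma \ref{lem:ident} shows that the binary curve determines $\bar\nu$.

\textbf{Part (ii).} Let $p_\kappa\in[1/N,1]$ be the integrand in \eqref{eq:curve}. Define
\[\lambda(p):=\log\frac{(N-1)p}{1-p},\qquad\psi(p):=p(1-p)\lambda(p),\qquad\psi(1):=0.\]
For $0<\kappa<\infty$ we have $\lambda(p_\kappa)=\theta/\kappa$. Hence $\theta\,\partial p_\kappa/\partial\theta=\psi(p_\kappa)$, and this also holds for $\kappa\in\{0,\infty\}$. With $v=v(\theta)=\int p_\kappa\,d\bar\nu$, it follows that
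\[\hat\kappa(\theta)\,\mathcal E(\theta)=\frac{\theta v'(\theta)}{v(1-v)\lambda(v)}=\frac{\int\psi(p_\kappa)\,d\bar\nu}{\psi(v)}.\]
Let $\tau_v$ be the tangent line to $\psi$ at $v$. We claim that $\psi(p)<\tau_v(p)$ for all $p\in[1/N,1]$ other than $v$.

The second derivative $\psi''(p)=-2\lambda(p)+\frac1p-\frac1{1-p}$ is strictly decreasing, and it is nonpositive at $1/2$. So $\psi$ is strictly concave on $[1/2,1]$, which proves the claim on that interval.

On $[1/N,1/2]$, the function $\psi$ is first convex and then concave. The tangent $\tau_{1/2}(p)=\frac14\log(N-1)+p-\frac12$ lies weakly above $\psi$ on the concave part. It also lies weakly above $\psi$ at $1/N$, because $\psi(1/N)=0$ and $\log(N-1)\ge2(N-2)/N$. It therefore lies weakly above $\psi$ on the convex part. Finally, $\tau_v>\tau_{1/2}$ on $[1/N,1/2]$, since $\tau_v$ is higher at $1/2$ and has the smaller slope. This proves the claim.

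Integrating gives $\int\psi(p_\kappa)\,d\bar\nu\le\tau_v(v)=\psi(v)$, which is the stated inequality. Equality requires $p_\kappa=v$ almost surely. Since $p_\kappa$ is strictly decreasing in $\kappa$, the measure $\bar\nu$ is then the point mass at $\hat\kappa(\theta)$. So is $\Pi$-almost every $\nu$. Thus $V_K(D)=\max_qW_D(q,\hat\kappa(\theta))$ for every $D$, which is the Shannon value.

\textbf{Part (iii).} Add a bonus $\beta$ for getting both guesses right. The resulting problem is symmetric, and all its actions have the same distribution of payoffs. By Lemma \ref{lem:sym}, its value is
\[\int\kappa\log\frac{e^{(2\theta+\beta)/\kappa}+2e^{\theta/\kappa}+1}{4}\,d\bar\nu(\kappa).\]
Under any optimal strategy for the original bundle, the probability that both guesses are right is a subgradient of this function at $\beta=0$. It therefore equals the derivative $\int p_\kappa^2\,d\bar\nu$. By Jensen's inequality this is at least $v(\theta)^2$, with equality exactly when $\bar\nu$ is a point mass. \qed

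\end{document}
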